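# A Sharp Threshold for Dimension-Free Exploration by Max Max Generalization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many transitions an agent must request from a simulator of a deterministic Lipschitz environment before min max and max max generalization agree on the optimal return. We compare this number, environment by environment, with the cost $N$ of the best strategy that is told the environment in advance and only has to confirm its optimal return. Let the true Lipschitz constants be at most $\theta\le1$ times the agent's bounds, and let the confirmation be required to withstand constants $K\ge1$ times these bounds. We prove that a cost polynomial in $N$ and in the size parameters of the problem is achievable if and only if $K^2>1+\theta^2$. Above this threshold, we give an algorithm whose sample bound does not depend on the dimension of the state space. The best exponent of $N$ is of order $1/(K-\sqrt{1+\theta^2})$ near the threshold, and the bound is linear in $N$ when $K>\sqrt2+\theta$. Below the threshold, there are problems with three actions in which seven transitions prove optimality, while every algorithm needs a number of transitions exponential in the dimension.

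## 1 Introduction

Reinforcement Learning (RL) over continuous state spaces rests on generalization, since a finite sample says nothing about unvisited states without some prior knowledge. For deterministic environments with known bounds on their Lipschitz constants, Fonteneau, Murphy, Wehenkel and Ernst [7] proposed to reason about all the environments compatible with the sample. Their min max approach selects the sequence of actions whose worst compatible return is highest. Their CGRL algorithm maximizes a lower bound on this return, and it is optimal once the sample covers the state space finely enough.

Such a covering is out of reach in high dimension. It is also often unnecessary, because a few well placed transitions may already prove that a sequence of actions is optimal. The conclusion of [7] makes two suggestions in this direction. One is to drive exploration by confronting min max generalization with its optimistic counterpart, max max generalization. The other is to keep only the informative transitions. Together they raise the following question: *if a small sample proves optimality, can an agent that does not know the environment find a comparably small one?*

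We answer this question for agents that have a simulator. Three pairs of Lipschitz constants are involved:

- the bounds $(L_f,L_\rho)$ on which the agent relies;
- the true constants, which are at most $(\theta L_f,\theta L_\rho)$;
- the bounds $(KL_f,KL_\rho)$ under which the small sample is a valid proof.

The answer is positive, with polynomial overhead, exactly when
$$K^2>1+\theta^2 .$$
With no assumption on the looseness of the agent's bounds, the critical factor is $\sqrt2$. If the bounds overestimate the true constants tenfold, it is below $1.005$.

The algorithm that achieves this is named MMS, for Max Max Sampling. It samples the states that the most favorable compatible environment would visit, whether or not the real system can reach them, together with averages of such states.

The paper proceeds as follows. Section 2 reviews earlier work and Section 3 defines the comparison. Section 4 converts optimistic trajectories into obstacles that every sampling strategy must overcome. Section 5 presents MMS and its guarantees, and Section 6 shows that the threshold is sharp. An example, a discussion and conclusions follow in Sections 7 to 9. The longer proofs are in the appendices.

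## 2 Related work

The min max problem of [7] was shown to be NP-hard in [5], where relaxations tighter than CGRL are also given. Both papers take the sample as given. The idea of choosing new transitions so as to falsify the current solution appears in [6]. Optimistic algorithms for deterministic systems have been analyzed through a branching factor of the action tree [10] and through covering numbers [18]. Instance optimality, a notion formalized in [4], is studied for regret in stochastic decision problems in [17].

The closest results concern the certified maximization of a single Lipschitz function. In dimension one, Piyavskii's algorithm [14] is within a constant factor of the best possible set of evaluations [9]. Bachoc, Cesari and Gerchinovitz [1] extended this comparison to dimension $d$, up to a logarithm and a factor exponential in $d$. Zhao [19] refines this theory, again with constants that depend on $d$. In our setting the unknown map is vector valued and is composed with itself $T$ times, and our purpose is to decide when the dependence on $d$ can be removed.

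Several ingredients are borrowed. Giving the competitor a slightly harder task is resource augmentation [16]. Charging the rounds of an algorithm to nearly disjoint perturbations of its input is the block sensitivity method [3, 12]. The geometric arguments use Kirszbraun's theorem [11], Maurey's sampling argument [13], the descent step of Gilbert's algorithm [8], and Rankin's bound for vectors at obtuse angles [15].

## 3 Problem Statement

The state space $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$. The action space $\mathcal U$ is finite, the horizon is $T$, and the initial state is $x_0$. An environment is a pair $e=(f,\rho)$ with $f:\mathcal X\times\mathcal U\to\mathcal X$ and $\rho:\mathcal X\times\mathcal U\to\mathbb R$. The return of $u\in\mathcal U^T$ is
$$J^u_e=\sum_{t=0}^{T-1}\rho(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t),$$
and $J^*_e=\max_uJ^u_e$. We write $\Delta$ for the smallest positive value of $J^*_e-J^u_e$, with $\Delta=\infty$ if all sequences are optimal.

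Two constants $L_f,L_\rho>0$ are known. For $\lambda>0$, let $\mathcal E_\lambda$ be the set of environments in which $f(\cdot,a)$ is $\lambda L_f$-Lipschitz and $\rho(\cdot,a)$ is $\lambda L_\rho$-Lipschitz for every action $a$. The prior knowledge is that $e\in\mathcal E_1$.

A *query* $(x,a)\in\mathcal X\times\mathcal U$ reveals $f(x,a)$ and $\rho(x,a)$. Let $S$ be a finite set of queried pairs such that each $S_a=\{x:(x,a)\in S\}$ is nonempty. An environment is *compatible* if it belongs to $\mathcal E_1$ and agrees with $e$ on $S$. The min max and max max values are
$$\underline J(S)=\max_u\ \min_{\hat e\text{ compatible}}J^u_{\hat e},\qquad \overline J(S)=\max_u\ \max_{\hat e\text{ compatible}}J^u_{\hat e}.$$
The extrema are attained, by the Arzelà–Ascoli theorem, and $\underline J(S)\le J^*_e\le\overline J(S)$.

A *sampler* makes queries adaptively, possibly at random, and then outputs a number. Its *cost* on $e$ is its expected number of queries. It is *$K$-correct* if, on every environment of $\mathcal E_K$, it outputs the optimal return with probability at least $2/3$. Our benchmark is
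$$N_K(e)=\inf\{\text{cost of }A\text{ on }e:\ A\text{ is a }K\text{-correct sampler}\}.$$
The infimum is taken separately for each $e$, so the competitor may be designed with full knowledge of $e$. A sampler that finds an optimal sequence can obtain its return with $T$ further queries.

We call $S$ a *$K$-certificate* for $e$ if every environment of $\mathcal E_K$ that agrees with $e$ on $S$ has optimal return $J^*_e$. This holds in particular when the min max and max max values computed with the constants $(KL_f,KL_\rho)$ coincide. Every $K$-certificate satisfies
$$N_K(e)\le|S|.\tag{1}$$
Indeed, a sampler may query $S$, output $J^*_e$ if the answers are those of $e$, and otherwise simulate all sequences.

Throughout the paper, $0<\theta\le1\le K$ and $\theta<K$. The true environment belongs to $\mathcal E_\theta$, which is no restriction when $\theta=1$. We set
$$g=K-\sqrt{1+\theta^2},\qquad W=2KT\sum_{i=0}^{T-1}(KL_f)^i,\qquad \Lambda(\epsilon)=\log_2\big(W\max\{1,L_\rho D/\epsilon\}\big),$$
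and $\Lambda=\Lambda(\Delta)\ge1$. The number $\Lambda$ measures the precision of the problem in bits. For fixed $K$ and $L_f$, it is $O(T+\log(2+L_\rho D/\Delta))$, even when $L_f>1$.

## 4 Reformulation in terms of alternative environments

To bound $N_K(e)$ from below, we exhibit environments that a sampler must tell apart from $e$.

**Lemma 1.** *Let $e,e'\in\mathcal E_K$ have different optimal returns. When run on $e$, a $K$-correct sampler queries a pair at which $e$ and $e'$ differ with probability at least $1/3$. Hence, if there is a list of $R$ such environments $e'$ and at each pair at most $\kappa$ of them differ from $e$, then $R\le3\kappa N_K(e)$.*

*Proof.* Use the same random bits on $e$ and $e'$. If the run on $e$ avoids these pairs and outputs $J^*_e$, the run on $e'$ makes an error. This event therefore has probability at most $1/3$, which gives the first claim. Summing over the list gives the second. ∎

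The maximizer in $\overline J(S)$ is a natural candidate for $e'$, but it may differ from $e$ almost everywhere. We need an environment that does at least as well and differs from $e$ only near the optimistic trajectory. It cannot be built one stage at a time, because the same function $f$ acts at all stages.

Let $\hat e=(\hat f,\hat\rho)$ be compatible, let $\hat x_0,\dots,\hat x_{T-1}$ be its trajectory under a sequence $u$, and let $h_t=\operatorname{dist}(\hat x_t,S_{u_t})$. Given $\gamma,\sigma>0$, we say that $\hat x_t$ *exposes* a pair $(c,a)$ if $u_t=a$, $h_t\ge\sigma$, and
$$K\|\hat x_t-c\|<(1+\gamma)\|\hat x_t-z\|+\theta\|z-c\|\qquad\text{for all }z\in S_a.\tag{2}$$

**Lemma 2 (Localization).** *Let $e\in\mathcal E_\theta$, $\epsilon>0$ and $0<\gamma\le1$. There is $\sigma\in(0,D]$, independent of $S$, $\hat e$ and $u$, such that*
$$m:=\log_2\frac{2D}{\sigma}\le\frac{K+\theta}{K-\theta}\Big(6\Lambda(\epsilon)+\log_2\frac1\gamma\Big)\tag{3}$$
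*and the following holds. Whenever $J^u_{\hat e}\ge J^u_e+\epsilon$, some $e'\in\mathcal E_K$ satisfies $J^u_{e'}>J^u_{\hat e}$ and differs from $e$ only at exposed pairs.*

Appendix A contains the proof. The condition $h_t\ge\sigma$ limits the number of scales that have to be considered, and (2) controls what happens at each scale.

## 5 Collecting a sample by max max generalization

### 5.1 The Max Max Sampling algorithm

The algorithm has one integer parameter $k\ge1$. It maintains a set $B_a$ of states for each action $a$, initially $\{x_0\}$. Each round of MMS($k$) has four steps.

1. For each $a$, let $S_a$ be the set of averages of $k$ elements of $B_a$, repetitions allowed. Query the pairs $(z,a)$, $z\in S_a$, that have not yet been queried.
2. Find a compatible $\hat e$ and a sequence $u$ with $J^u_{\hat e}=\overline J(S)$. Let $(\hat x_t)$ be the trajectory of $u$ in $\hat e$.
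3. Query the real trajectory $(x_t)$ of $u$. If $J^u_e=\overline J(S)$, output $u$ and $J^u_e$, and stop.
4. For $t=0,\dots,T-1$, add $\hat x_t$ and $x_t$ to $B_{u_t}$.

Note that $B_a\subset S_a$ after Step 1. If a sequence is selected a second time, its real trajectory is already in the sample and the algorithm stops. MMS therefore terminates on every $e\in\mathcal E_1$, and its output is optimal because $\overline J(S)\ge J^*_e$. On the final sample, which includes the last real trajectory, the min max value, the max max value and the best CGRL bound all equal $J^*_e$.

### 5.2 Sample complexity

Below, $C$ denotes constants that depend only on $K$ and $\theta$.

**Theorem 1 (Sample complexity of MMS).** *For every $e\in\mathcal E_\theta$, the number of queries made by MMS($k$) is at most*

- *(a) $\big(C\,T\Lambda\,N_K(e)\big)^k$, if $K>\sqrt{1+\theta^2}$ and $k=\lceil23/\min\{g,1\}\rceil$;*
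- *(b) $C\,T\Lambda\,N_K(e)$, if $K>\sqrt2+\theta$ and $k=1$;*
- *(c) $C\big(1+\frac{12}{K-\theta}\big)^d\,T\Lambda\,N_K(e)$, if $k=1$, with no further condition on $K$.*

The dimension appears in neither (a) nor (b). Part (c) is an analogue for control of the comparison in [1], and it covers the range below the threshold.

The proof is in Appendix B, but the origin of the threshold can be seen directly. By the Cauchy–Schwarz inequality,
$$\|\hat x_t-z\|+\theta\|z-c\|\le\sqrt{1+\theta^2}\,\sqrt{\|\hat x_t-z\|^2+\|z-c\|^2}.$$
When $K>\sqrt{1+\theta^2}$ and $\gamma$ is small, (2) thus forces the triangle $\hat x_t,z,c$ to have an acute angle at $z$. Moving from $z$ towards $\hat x_t$ then brings the sample closer to $c$, although the algorithm does not know $c$. The averages in Step 1 perform these moves for all possible $c$ at once.

## 6 Sharpness of the threshold

In the next statement, $K$ and $\theta$ are fixed and $d\to\infty$.

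**Theorem 2 (Lower bounds).** *Suppose that $g<0$ or that $0<g\le\theta^2/900$. For every large $d$, there is a problem with three actions, $T=O(d)$, $L_f=7/\theta$ and $L_\rho=1$, whose state space is the product of a segment and a ball, and a family of environments in $\mathcal E_\theta$ with $\Lambda=O(d)$, such that:*

- *(a) If $g<0$, each member has a $K$-certificate of seven pairs, and every $1$-correct sampler has cost $\exp(\Omega(d))$ on some member.*
- *(b) If $g>0$, each member has a $K$-certificate of size at most $\exp\big((225g^2/\theta^2+o(1))d\big)$, and every $1$-correct sampler has cost at least $\exp\big((g/4-o(1))d\big)$ on some member.*

The construction is described in Appendix C.

Let $p^*(K,\theta)$ be the infimum of the exponents $p\ge0$ for which there are $1$-correct samplers with cost at most
$$\operatorname{poly}(d,T,|\mathcal U|,\Lambda)\cdot N_K(e)^p$$
on all problems and all $e\in\mathcal E_\theta$. We set $p^*=\infty$ if there is no such exponent.

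**Theorem 3 (Threshold).** *The exponent $p^*(K,\theta)$ is finite if and only if $K^2>1+\theta^2$. For $0<g\le\theta^2/900$,*
$$\frac{\theta^2}{900\,g}\le p^*(K,\theta)\le\Big\lceil\frac{23}{g}\Big\rceil ,$$
*and $p^*(K,\theta)\le1$ for $K>\sqrt2+\theta$.*

*Proof.* The upper bounds follow from Theorem 1. Theorem 2(a) gives $p^*=\infty$ for $g<0$. The ratio of the two rates in Theorem 2(b) gives the lower bound. Finally, $N_K(e)$ and $\Lambda$ are nondecreasing in $K$, so $p^*$ is nonincreasing in $K$. Letting $g$ decrease to $0$ shows that $p^*=\infty$ at $g=0$ as well. ∎

A factor $T$ is unavoidable in Theorem 1(b), however large $K$ is (see Appendix D).

**Proposition 1.** *For fixed $K$ and $\theta$ and every large $T$, there is a family of environments in $\mathcal E_\theta$ with $d=1$, two actions and $N_K(e)=O(1)$, such that every $1$-correct sampler has cost $\Omega(T)$ on some member.*

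## 7 Illustration

We now show why MMS samples states that the real system never visits. Consider a robot in a rectangle. It may stay at its initial position with reward zero, or pay a fee to enter a horizontal rail. On the rail, two actions move it halfway towards one end or the other, so that $2^n$ positions can be reached in $n$ steps. The robot never leaves the rail and collects nothing there. Staying is therefore optimal.

Trajectories are a very slow way of proving this. Any untried position could be an exit from the rail, leading to a reward large enough to repay the fee. In contrast, a coarse grid over the whole rectangle shows that no such reward exists anywhere.

Call a sampler *local* if it only queries $x_0$ and states returned by earlier queries. Episodic learning and tree search are local.

**Proposition 2.** *For fixed $K$ and $\theta$, there are environments in $\mathcal E_\theta$ with $d=2$, three actions and arbitrarily large $T$, on which MMS(1) makes $O(T^2)$ queries and every local $1$-correct sampler has cost $2^{\Omega(T)}$.*

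This holds even for local samplers designed for these environments (Appendix D). No version of Theorem 1 is therefore possible with trajectories alone.

## 8 Discussion

The benchmark $N_K(e)$ may be much larger than $N_1(e)$, so the factor $K$ is a real handicap for the competitor. Theorem 3 shows that some handicap is necessary, however loose the prior bounds are, and determines how much.

The requirement of an exact optimum can be relaxed. Let $N^\epsilon_K(e)$ be the benchmark for samplers that estimate the optimal return within $\epsilon$. The bounds of Theorem 1, with $N^\epsilon_K(e)$ and $\Lambda(\epsilon)$ in place of $N_K(e)$ and $\Lambda$, apply to the number of queries made until $\overline J(S)<J^*_e+2\epsilon$. This is checked at the end of Appendix B.

All our bounds count transitions. Step 2 of MMS is a nonconvex problem of the kind studied in [5, 7], and we make no claim about running time. Two quantitative questions also remain open. The best factor in Theorem 1(b) lies between the orders $T$ and $T\Lambda$. We have also not determined the smallest $K$ for which a bound linear in $N_K(e)$ holds.

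## 9 Conclusions

We have shown that max max generalization, suggested in [7] as a guide for exploration, competes with the best sample chosen in hindsight, in any dimension. It does so with polynomial overhead whenever $K^2>1+\theta^2$, and no algorithm does so otherwise. It would be interesting to know whether the same threshold governs noisy simulators, and whether it can be reached with a tractable relaxation in place of Step 2.

## A Proof of Lemma 2

Kirszbraun's theorem [11] states that a Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Euclidean Lipschitz constant. If the map takes its values in $\mathcal X$, so does its extension after projection onto the convex set $\mathcal X$, and the constant does not increase.

Define
$$\nu=\frac{K-\theta}{K+\theta},\quad \alpha=D\,2^{-\Lambda(\epsilon)},\quad \delta=\frac{\gamma\alpha}{2W},\quad \sigma_1=D\Big(\frac\delta D\Big)^{1/\nu},\quad \sigma=\frac{\nu\sigma_1}2 .$$
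Then $\sigma\le\sigma_1\le\delta\le\alpha\le D$ and $\alpha\le\epsilon/(WL_\rho)$. Since $D/\delta\le2^{3\Lambda(\epsilon)}/\gamma$ and $\log_2(4/\nu)\le3/\nu$, inequality (3) holds. Write $\hat r_t=\hat\rho(\hat x_t,u_t)$ and $H=\max_th_t$.

**Step 1: the optimistic trajectory leaves the sample.** The environments $e$ and $\hat e$ agree on $S$. At $(\hat x_t,u_t)$, their dynamics therefore differ by at most $2L_fh_t$ and their rewards by at most $2L_\rho h_t$. By induction, the real trajectory of $u$ satisfies $\|\hat x_t-x_t\|\le2H\sum_{i=1}^tL_f^i$. Hence
$$\epsilon\le J^u_{\hat e}-J^u_e\le\sum_{t=0}^{T-1}2L_\rho H\sum_{i=0}^tL_f^i\le WL_\rho H,$$
and $H\ge\alpha$.

**Step 2: grafting this trajectory onto $f$.** Fix an action $a$ and omit it from the notation. Let $I=\{t:u_t=a\}$ and
$$A=\{c\in\mathcal X:\ \|f(c)-\hat f(\hat x_t)\|\le KL_f\|c-\hat x_t\|\ \text{ for all }t\in I\}.$$
We have $S_a\subset A$, because $f=\hat f$ on $S_a$. The map equal to $f$ on $A$ and to $\hat f$ on $\{\hat x_t:t\in I\}$ is well defined and $KL_f$-Lipschitz, by the definition of $A$. Extend it to a $KL_f$-Lipschitz map $\tilde f:\mathcal X\to\mathcal X$.

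If $\tilde f(c)\ne f(c)$, then $c\notin A$. For some $t\in I$ and every $z\in S_a$, we then have
$$K\|\hat x_t-c\|<\frac{\|\hat f(\hat x_t)-f(c)\|}{L_f}\le\|\hat x_t-z\|+\theta\|z-c\|.\tag{4}$$

**Step 3: removing the small scales.** Let $h(x)=\operatorname{dist}(x,S_a)$ and
$$\phi(x)=\Big(\frac{\sigma_1}{\max\{\sigma_1,h(x)\}}\Big)^\nu,\qquad f'=\phi f+(1-\phi)\tilde f.$$
The map $f'$ takes its values in $\mathcal X$. Since $\tilde f=f$ on $S_a$,
$$\|f(x)-\tilde f(x)\|\le(K+\theta)L_f\,h(x).\tag{5}$$

We check that $f'$ is $KL_f$-Lipschitz. Let $h(x)\le h(y)$. If $h(x)>0$, then
$$\frac{\phi(x)}{\phi(y)}\le\Big(\frac{h(y)}{h(x)}\Big)^\nu\le1+\nu\,\frac{h(y)-h(x)}{h(x)} .$$
Thus $0\le(\phi(x)-\phi(y))h(x)\le\nu\phi(y)\|x-y\|$, which also holds when $h(x)=0$. Now
$$f'(x)-f'(y)=\phi(y)\big(f(x)-f(y)\big)+(1-\phi(y))\big(\tilde f(x)-\tilde f(y)\big)+\big(\phi(x)-\phi(y)\big)\big(f(x)-\tilde f(x)\big).$$
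By (5), the norm of this vector is at most
$$\big[\theta\phi(y)+K(1-\phi(y))+\nu(K+\theta)\phi(y)\big]L_f\|x-y\|=KL_f\|x-y\|.$$

Moreover, $h\phi\le\sigma_1^\nu D^{1-\nu}=\delta$, so (5) gives
$$\|f'(x)-\tilde f(x)\|\le2KL_f\delta\qquad\text{for all }x.\tag{6}$$

Suppose that $f'(c)\ne f(c)$. Then $h(c)>\sigma_1$, and (4) holds for some $t\in I$. Taking $z$ nearest to $\hat x_t$ in (4) gives $(K-\theta)\|\hat x_t-c\|<(1+\theta)h_t$. Therefore
$$\sigma_1<h(c)\le\|\hat x_t-c\|+h_t\le\frac{K+1}{K-\theta}\,h_t\le\frac{2h_t}\nu .$$
So $h_t>\sigma$, and $(c,a)$ is exposed.

**Step 4: the reward function.** Let $\rho'(x,a)$ be the maximum of $\rho(x,a)$ and of the numbers
$$\hat r_t+\gamma L_\rho h_t-KL_\rho\|x-\hat x_t\|,\qquad t\in I,\ h_t\ge\sigma .$$
This function is $KL_\rho$-Lipschitz. If $\rho'(c,a)\ne\rho(c,a)$, then for one of these $t$ and every $z\in S_a$,
$$K\|\hat x_t-c\|<\frac{\hat r_t-\rho(c,a)}{L_\rho}+\gamma h_t\le(1+\gamma)\|\hat x_t-z\|+\theta\|z-c\|.$$
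So $(c,a)$ is exposed. Carrying out Steps 2 to 4 for every action defines $e'=(f',\rho')\in\mathcal E_K$.

**Step 5: the return.** The trajectory of $u$ under $\tilde f$ is $(\hat x_t)$. By (6), its trajectory $(x'_t)$ under $f'$ satisfies
$$\|x'_t-\hat x_t\|\le2\delta\sum_{i=1}^t(KL_f)^i.$$
If $h_t<\sigma$, then $\rho'(\hat x_t,u_t)\ge\rho(\hat x_t,u_t)\ge\hat r_t-2L_\rho\delta$. Otherwise, $\rho'(\hat x_t,u_t)\ge\hat r_t+\gamma L_\rho h_t$. The second case occurs at a time when $h_t=H$. Summing over $t$,
$$J^u_{e'}-J^u_{\hat e}\ge\gamma L_\rho H-\sum_{t=0}^{T-1}2KL_\rho\delta\sum_{i=0}^t(KL_f)^i\ge L_\rho(\gamma\alpha-W\delta)>0 .$$
This proves the lemma. ∎

## B Proof of Theorem 1

We first bound the number of rounds in which a given pair can be exposed.

**Lemma 3 (Overlap).** *In each case of Theorem 1, there is $\gamma\in(0,1]$, depending only on $K$ and $\theta$, with the following property. For every $\sigma\in(0,D]$, each pair is exposed in at most $\kappa$ rounds of MMS($k$), where $m=\log_2(2D/\sigma)$, $\kappa=Cm$ in cases (a) and (b), and $\kappa=m\big(1+\frac{12}{K-\theta}\big)^d$ in case (c).*

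*Proof.* Fix $(c,a)$ and place the origin at $c$. From each round that exposes $(c,a)$, select one exposing state. Each selected state belongs to $B_a$ in all later rounds.

The selected states are thus at mutual distance at least $\sigma$, and at most one has norm less than $\sigma/2$. The others lie in at most $m+1$ shells of the form $r\le\|y\|<2r$. In cases (a) and (b), it suffices to bound the number of selected states in one shell by a constant. Since (2) is homogeneous, we may take $r=1$.

*Case (a).* Let $\beta=\min\{g,1\}/\sqrt2$ and $1+\gamma=\sqrt{1+\beta}$. Then $K\ge(1+\beta)\sqrt{1+\theta^2}$ and $k\ge16/\beta$. For a selected state $y$ in the shell and any $z$ in the set $S_a$ of its round, (2) and the Cauchy–Schwarz inequality give
$$(1+\beta)\|y\|^2<\|y-z\|^2+\|z\|^2=\|y\|^2+2\langle z,z-y\rangle .$$
Since $\|y\|\ge1$,
$$\langle z,z-y\rangle>\beta/2 .\tag{7}$$

Let $y_1,\dots,y_q$ be the selected states of the shell in chronological order. Let $z_j$ be the point of least norm in the convex hull of $y_1,\dots,y_j$. For $j<q$, draw $k$ independent points from a distribution on $\{y_1,\dots,y_j\}$ with mean $z_j$, and let $z$ be their average. Then $\mathbb E\|z-z_j\|^2\le4/k\le\beta/4$. Every value of $z$ belongs to $S_a$ in the round of $y_{j+1}$. Taking expectations in (7) yields
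$$\langle z_j,z_j-y_{j+1}\rangle>\beta/4 .$$
With $\lambda=\beta/64$, it follows that
$$\|z_{j+1}\|^2\le\|z_j+\lambda(y_{j+1}-z_j)\|^2\le\|z_j\|^2-\frac{\lambda\beta}2+16\lambda^2=\|z_j\|^2-\frac{\beta^2}{256}.$$
As $\|z_1\|^2<4$, we obtain $q\le1+1024/\beta^2$.

*Case (b).* Choose $\gamma$ so small that $K-\theta(1+\gamma)\ge(1+\gamma)^2\sqrt{2+2\gamma}$. Cover the shell by a constant number of thinner shells, each of the form $1\le\|y\|<1+\gamma$ after rescaling. For two selected states in one thin shell, apply (2) to the later one, with the earlier one as $z$. This gives $\|y_i-y_j\|>(1+\gamma)\sqrt{2+2\gamma}$, and so $\langle y_i,y_j\rangle\le-\gamma(1+\gamma)^2$. If the thin shell contains $q\ge1$ selected states, then
$$0\le\Big\|\sum_iy_i\Big\|^2\le q(1+\gamma)^2\big(1-\gamma(q-1)\big).$$
Hence $q\le1+1/\gamma$.

*Case (c).* Take $\gamma=1$. This time, group the selected states according to their distance $h\in[\sigma,D]$ to the set $S_a$ of their round, in at most $m$ classes $r\le h<2r$. Taking the nearest $z$ in (2) gives $\|y\|<3h/(K-\theta)$. The states of one class are thus $r$-separated and lie in a ball of radius $6r/(K-\theta)$. Comparing volumes bounds their number by $(1+12/(K-\theta))^d$. ∎

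**Proof of Theorem 1.** Write $N=N_K(e)$. Take $\gamma$ from Lemma 3, and $\sigma$ from Lemma 2 with $\epsilon=\Delta$. If $\Delta=\infty$, no round selects a suboptimal sequence and we simply take $\kappa=1$.

*Actions.* Adding a large constant to $\rho(\cdot,a)$ changes the optimal return and affects only the action $a$. By Lemma 1, $1\le|\mathcal U|\le3N$.

*Rounds that select a suboptimal sequence.* In such a round, $J^u_{\hat e}\ge J^*_e\ge J^u_e+\Delta$. Lemma 2 provides $e'\in\mathcal E_K$ with $J^*_{e'}>J^*_e$ that differs from $e$ only at pairs exposed in this round. By Lemmas 1 and 3, there are at most $3\kappa N$ such rounds.

*Rounds that select an optimal sequence.* Let $O$ be the finite set of pairs visited by the optimal sequences in $e$. For $(x,a)\in O$, add $(K-\theta)L_\rho(r-\|\cdot-x\|)_+$ to $\rho(\cdot,a)$. The new environment is in $\mathcal E_K$ and has a larger optimal return. For small $r>0$ these modifications have disjoint supports, so $|O|\le3N$ by Lemma 1.

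If a round selects an optimal $u$ and does not stop, then $J^u_{\hat e}>J^u_e$. The real trajectory of $u$ must then contain a pair of $O$ that is not yet in $S$, and this pair is in $S$ from the next round on. There are thus at most $3N$ such rounds.

Including the last round, the number of rounds is $R\le3(\kappa+2)N$. The number of queries is at most
$$(|\mathcal U|+2TR)^k\le(21\,T\kappa N)^k .$$
Lemma 3 and inequality (3) now give the three bounds. ∎

For the variant in Section 8, note that the proof of Lemma 1 applies to $N^\epsilon_K(e)$ when the optimal returns differ by more than $2\epsilon$. In particular, $|\mathcal U|\le3N^\epsilon_K(e)$. In every round with $\overline J(S)\ge J^*_e+2\epsilon$, Lemma 2 gives $J^*_{e'}>J^*_e+2\epsilon$. There are therefore at most $3\kappa N^\epsilon_K(e)$ such rounds, and the same count of queries applies.

## C Proof of Theorem 2

We begin with a standard coupling argument.

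**Lemma 4.** *Let $e_0$ be an environment. Let $e^-$ and $e^+$ be random elements of $\mathcal E_1$ with $J^*_{e^-}=0<J^*_{e^+}$. Suppose that, at each fixed pair, $e^\pm$ differs from $e_0$ with probability at most $\pi^\pm$. Then every $1$-correct sampler has cost at least $1/(41(\pi^-+\pi^+))$ on some realization of $e^-$.*

*Proof.* Let $q$ be the cost averaged over $e^-$, which we may assume finite. Consider the event that the sampler outputs $0$ after at most $9q$ queries. Its probability is at least $2/3-1/9$ on $e^-$, by Markov's inequality, and at most $1/3$ on $e^+$. The queries made on $e_0$ are independent of $e^\pm$. By a union bound over the first $\lfloor9q\rfloor$ of them, the probabilities of the event on $e_0$ and on $e^\pm$ differ by at most $9q\pi^\pm$. Hence $2/9\le9q(\pi^-+\pi^+)$. ∎

**The rail.** Let $0<\tau\le1/4$, let $n$ be a large integer, and let $Y$ be the unit ball of $\mathbb R^{d-1}$. Set
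$$\eta=\tau/4,\quad \mathcal X=[-\eta,\eta]\times Y,\quad x_0=(-\eta,0),\quad \mathcal U=\{0,1,\star\},$$
$$T=\lceil8n/\tau\rceil,\quad P=(1-3\tau/2)T+4,\quad L_f=7/\theta,\quad L_\rho=1 .$$
For $j\in\{0,1\}$, let $\varphi_j(s)=(s+j\eta)/2$ on $[0,\eta]$, and extend $\varphi_j$ affinely to $[-\eta,0]$ so that $\varphi_j(-\eta)=-\eta$. This map is $3/2$-Lipschitz. The environment $e_0$ is
$$f((s,y),j)=(\varphi_j(s),0),\quad \rho(\cdot,j)=0,\quad f(\cdot,\star)=(0,0),\quad \rho(\cdot,\star)=-P .$$
It belongs to $\mathcal E_\theta$, and has $J^*_{e_0}=0$ and $\Delta=P$.

**Environments with an exit.** Let $\lambda=\eta2^{-n}$. For an integer $0\le i<2^n$ and a unit vector $w\in Y$, define $e_{i,w}$ by changing the actions $j\in\{0,1\}$ to
$$f((s,y),j)=\Big(\varphi_j(s),\ \min\big\{1,\max\{0,\ \lambda-|s-i\lambda|,\ 4\langle y,w\rangle-2\|y\|\}\big\}\,w\Big),$$
$$\rho((s,y),j)=(1-\tau-\|y-w\|)_+ .$$
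The Lipschitz constant of the dynamics is at most $\sqrt{9/4+36}<7$, so $e_{i,w}\in\mathcal E_1$.

Playing $\star$ and then $n$ suitable binary actions brings the first coordinate to $i\lambda$. One binary action later, the second coordinate is $bw$ with $b\ge\lambda$. From then on, $b$ at least doubles at each binary action until it equals $1$, where it stays. For large $n$, this happens by time $3n$. The return of this sequence is at least
$$-P+(T-3n)(1-\tau)\ge\tau T/2-3n-4>0 .$$

**Choice of parameters.** For the rest of this appendix, $n=d-1$. Note that $K\le2$.

- If $g<0$, let $\tau=|g|/3$ and $\omega=0$.
- If $g>0$, let $\tau=g$ and $\omega=5g/\theta$.

In both cases,
$$K\sqrt{1+\theta^2-2\omega\theta}-\theta^2(1-\tau)\le1-2\tau .\tag{8}$$
Indeed, for $g<0$ the left side equals $1+g\sqrt{1+\theta^2}+\theta^2\tau\le1-3\tau+\tau$. For $g>0$, concavity of the square root bounds it by $1+\sqrt2\,g-\omega\theta+\tau\le1-2g$.

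We need a finite set $Z$ of unit vectors with
$$\max_{z\in Z}\langle y,z\rangle\ge\omega\|y\|\qquad\text{for all }y\in\mathbb R^n.\tag{9}$$
For $\omega=0$, two opposite vectors suffice. For $\omega>0$, take an $\omega$-net of the unit sphere with at most $(3/\omega)^n$ points. A coordinate of a uniform unit vector has density proportional to $(1-t^2)^{(n-3)/2}$, and the normalizing integral is at most $2$. This coordinate thus lies in $[2\omega,3\omega]$ with probability at least $\frac\omega2\exp(-9\omega^2n)$. By a union bound, there are $O(n\exp(9\omega^2n))$ unit vectors such that each net point has inner product at least $2\omega$ with one of them. This gives (9), with
$$|Z|\le\exp\big((225g^2/\theta^2+o(1))n\big).$$

**Environments with a small certificate.** For an orthogonal matrix $Q$, let $e_Q$ be equal to $e_0$, except that for $j\in\{0,1\}$,
$$\rho((s,y),j)=-\theta\max_{z\in Z}\big(\theta(1-\tau)-\|y-\theta Qz\|\big)_+ .$$
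This function is $\theta$-Lipschitz and vanishes at $y=0$. Hence $e_Q\in\mathcal E_\theta$, $J^*_{e_Q}=0$, $\Delta=P$ and $\Lambda=O(d)$.

Let $S$ consist of $x_0$ with the three actions, and of the states $(0,\theta Qz)$, $z\in Z$, with the actions $0$ and $1$. Then $|S|=3+2|Z|$. We claim that $S$ is a $K$-certificate. By (9), every $y\in Y$ has some $z\in Z$ with
$$\|y-\theta Qz\|^2\le\|y\|^2-2\omega\theta\|y\|+\theta^2\le1-2\omega\theta+\theta^2,$$
where the last step uses convexity in $\|y\|$ and $2\omega\theta\le1$.

Consider any environment of $\mathcal E_K$ that agrees with $e_Q$ on $S$. By (8), its rewards for the actions $0$ and $1$ are everywhere at most $1-2\tau+K\eta\le1-3\tau/2$. Its reward for $\star$ is everywhere at most $-P+3$. Every sequence containing $\star$ therefore has a negative return. Every other sequence stays at $x_0$ and has return $0$. This proves the claim.

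**The certificate cannot be found.** For a uniform unit vector $v\in\mathbb R^n$, a fixed $y$ and $0\le t<1$, we have $\Pr[\langle y,v\rangle>t\|y\|]\le\exp(-nt^2/2)$ [2, Lemma 2.2]. If $\|y-rv\|<r(1-\tau)$ for some $r>0$, then
$$2r\langle y,v\rangle>\|y\|^2+r^2\tau\ge2r\sqrt\tau\,\|y\| .$$
This event thus has probability at most $\exp(-n\tau/2)$.

Take $Q$, $i$ and $w$ uniformly at random. At a fixed pair with state $(s,y)$, the environment $e_Q$ differs from $e_0$ with probability at most $|Z|\exp(-n\tau/2)$. The environment $e_{i,w}$ differs from $e_0$ only if $|s-i\lambda|<\lambda$ or $\langle y,w\rangle>\sqrt\tau\|y\|$, because $\sqrt\tau\le1/2$. This has probability at most
$$2^{1-n}+\exp(-n\tau/2)\le3\exp(-n\tau/2).$$
By Lemma 4, every $1$-correct sampler has cost at least
$$\frac{\exp(n\tau/2)}{41(|Z|+3)}$$
on some $e_Q$. For $g<0$, we have $|Z|=2$, which proves (a). For $g>0$, we have $225g^2/\theta^2\le g/4$, which proves (b). ∎

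## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\mathcal X=[0,1]$, $x_0=0$, $\mathcal U=\{a,\star\}$, $L_f=L_\rho=4/\theta$ and $n=\lfloor T/4\rfloor$. Define $e_0$ by
$$f(x,a)=\min\{2x,1\},\quad \rho(x,a)=(2x-1)_+,\quad f(x,\star)=2^{-n},\quad \rho(x,\star)=-T/2 .$$
Playing $\star$ once and then $a$ gives a return of at least $T/2-n-1>0$.

For $1\le j\le M=\lfloor(n-1)/3\rfloor$, let $b=8^{-j}$. Obtain $e_j$ from $e_0$ by setting $f(x,a)=b/2$ on $[b/4,b]$, and interpolating affinely between $b/2$ and $4b$ on $[b,2b]$. All these environments belong to $\mathcal E_\theta$, and the intervals $(b/4,2b)$ on which they differ from $e_0$ are disjoint.

In $e_j$, both actions map $[0,b]$ into $[0,b/2]$. Query both actions on a grid of $[0,b]$ that contains $0$ and comes within $b\theta/(8K)$ of every point of $[0,b]$. This takes $O(K/\theta)$ queries. In any environment of $\mathcal E_K$ with the same answers, $[0,b]$ is invariant, and the rewards on it exceed those of $e_j$ by at most $b/2\le1/16$. Sequences containing $\star$ then have a negative return, and the other sequence has return $0$. So $J^*_{e_j}=0$, and $N_K(e_j)=O(1)$ by (1).

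Apply Lemma 4 with $e^+=e_0$ and with $e^-=e_j$ for a uniform $j$. It gives a cost of at least $M/41=\Omega(T)$ on some $e_j$. ∎

**Proof of Proposition 2.** Take the rail $e_0$ of Appendix C with $d=2$, $\tau=1/4$ and $n$ large, so that $T=32n$ and $P>5T/8$. Query the three actions at $x_0$ and on a $1/(2K)$-net of $\mathcal X$. In any environment of $\mathcal E_K$ with the same answers, the rewards exceed those of $e_0$ by at most $1/2$. Sequences containing $\star$ then have a negative return, and the others have return $0$. So $N_K(e_0)=O(1)$ by (1). Since $\Lambda=O(T)$, Theorem 1(c) bounds the number of queries of MMS(1) by $O(T^2)$.

A local sampler run on $e_0$ only queries states of the form $(s,0)$. At such a state, at most two of the $2^n$ environments $e_{i,1}$ differ from $e_0$. All of them belong to $\mathcal E_1$ and have a positive optimal return. Summing the first claim of Lemma 1, with $K=1$, over $i$ shows that the cost of a local $1$-correct sampler on $e_0$ is at least $2^n/6$. ∎
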